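# LOGARITHMIC RESERVATION IN A LOSS STORAGE NETWORK WITH FINITE CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open storage network with finite capacity, new files and duplications compete for the same free places. We ask how much space must be withheld from new files for the stored files to last. The network has about $\beta N$ places and a file has at most $d$ copies, with $d$ fixed. Copies fail at rate $\mu$, the files with fewest copies are duplicated at total rate $\lambda N$, and $q=\mu\beta/\lambda<1$. A new file is accepted only when at least $r_N$ places are free. If $r_N\sim\gamma\log N/\log(1/q)$ with $\gamma>0$, the mean lifetime of a file at equilibrium is $N^{\min(\gamma,d-1)+o(1)}$. Unless $\gamma\in\{1,\dots,d-2\}$, almost all files then have exactly $\min(\lfloor\gamma\rfloor+2,d)$ copies. The passage from one step of this staircase to the next is described by a Skorokhod problem on a slow time scale. Outside one critical window, we obtain the sharp asymptotics of the loss rate and an exponential limit law for the lifetime.

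## 1. Introduction

This paper deals with the durability of files in a large open network of unreliable servers whose total storage space is bounded. Copies of files disappear at random, and a duplication mechanism tries to replace them before the last one is gone.

In the model of El Kharroubi and El Masmari [1], a place released by a failure can be taken either by a duplication or by a new file. A new file that takes it increases the number of files sharing the same space, until some file is lost. As a result, in a saturated network the mean lifetime of a file stays bounded as the network grows (Remark 1). The obvious remedy is to accept a new file only when at least $r_N$ places are free. We determine what such a reserve achieves.

The parameters are the number $N$ of servers, the capacity $F_N$, the failure rate $\mu$ of a copy, the duplication rate $\lambda N$, the arrival rate $\xi N$ of new files, and the maximal number $d\ge2$ of copies. The network of [1] is the case $d=r_N=2$. Unless otherwise stated, we assume
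$$
\frac{F_N}{N}\to\beta>0,\qquad q_N:=\frac{\mu F_N}{\lambda N}\to q<1,\qquad r_N\to\infty,\qquad r_N=O(\log N). \tag{1}
$$
The condition $q<1$ says that the bandwidth is sufficient to maintain a full network. For $d=2$ it places the network in the overloaded regime of [1].

One might expect all reserves with $1\ll r_N\ll N$ to give the same fluid picture. Our main result is that, for $d\ge3$, they do not. The reserve lets new files in at a rate of at least $\alpha_N\sim\kappa Nq_N^{r_N}$, with $\kappa$ explicit. The network then gives up redundancy until it loses files as fast as it admits them. Three regimes appear.

In the *under-reserved regime*, $N^{d-1}q_N^{r_N}\to\infty$, the loss rate is equivalent to $\alpha_N$ and the mean lifetime is of order $q_N^{-r_N}$. If $N^{k-2}\ll q_N^{-r_N}\ll N^{k-1}$, the network holds about $F_N/k$ files, almost all with exactly $k$ copies. Thus $\log N/\log(1/q)$ additional reserved places add one copy to almost every file, and remove a positive fraction of the files. For $k<d$, the change from $k$ to $k+1$ copies begins at an explicit positive value of $N^{k-1}q_N^{r_N}$ (Theorem 6.1). It follows from a fluid limit with reflection on the time scale $q_N^{-r_N}$ (Theorem 5.2).

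In the *over-reserved regime*, $N^{d-1}q_N^{r_N}\to0$, the mean lifetime is equivalent to $(\lambda-\mu\beta)\lambda^{d-2}N^{d-1}/(d!\,\mu^d)$. No non-anticipating policy holding as many files has an asymptotically smaller loss rate (Theorems 4.2 and 7.1). In both regimes the normalized lifetime is asymptotically exponential (Theorem 8.1).

In the *critical regime* between these two, we find the fluid state and the order of the lifetime, but not its exact constant.

The closest earlier results concern closed networks with no storage constraint, studied by Feuillet and Robert [3] for $d=2$ and by Sun, Feuillet and Robert [4] for general $d$. The time scale $N^{d-1}$ and the constant $\theta_d$ below come from these papers. In [4] there is also a local equilibrium in which files have $p$ or $p+1$ copies. It is caused by a shortage of bandwidth, whereas here the bandwidth is sufficient and the level is selected by the reserve. The open network is studied at the fluid level in [2] for infinite capacity and in [1] for finite capacity. The auxiliary process of Section 3 extends the free capacity process of [1], which follows the approach of Hunt and Kurtz [5].

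Reservation is a classical control for loss networks; see Hunt and Laws [6]. Logarithmic thresholds appear for overloaded links in Morrison [7] and in Xie, Gurvich and Küçükyavuz [8], where they govern a correction of order $\log N$ to the fluid reward. In the present model they determine the fluid state itself. Our proofs use perturbed test functions, as in Kurtz [9], and exponential drift bounds, as in Hajek [10].

**Outline of the paper.** Section 2 defines the model. Section 3 treats the free capacity and Section 4 the loss rate. The slow fluid limit is proved in Section 5. Sections 6 and 7 cover the three regimes, and Section 8 the distribution of the lifetime.

## 2. Stochastic model

We write $F=F_N$ and $r=r_N$, and take $N$ large. The letters $c,C$ denote positive constants that depend neither on $N$ nor on the state.

Let $X_j(t)$ be the number of files with $j$ copies at time $t$, for $1\le j\le d$. In a state $x\in\mathbb N^d$, the number of files and the free capacity are
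$$
n=\sum_jx_j,\qquad m=F-\sum_jjx_j\ge0 .
$$
Each copy fails at rate $\mu$. If $m\ge r$, a new file with $d$ copies is admitted at rate $\xi N$. If $m\ge1$ and some file has fewer than $d$ copies, a duplication occurs at rate $\lambda N$. It adds one copy to a file chosen uniformly among those with the fewest copies.

The empty state can be reached from every state, so the Markov process $(X(t))$ has a unique invariant distribution. At equilibrium, let $\zeta_N$ be the lifetime of a typical admitted file. The loss rate $A_N$ and the mean lifetime $L_N$ satisfy
$$
A_N=\mu\,\mathbb E X_1=\xi N\,\mathbb P(m\ge r),\qquad L_N=\mathbb E\zeta_N=\mathbb En/A_N, \tag{2}
$$
by flow balance and Little's law.

### 2.1. Evolution equations

Define the deficit and the surplus of copies with respect to level $j\ge0$ by
$$
D_j=\sum_i(j-i)^+x_i,\qquad S_j=\sum_i(i-j)^+x_i .
$$
Then $D_0=D_1=0$, $D_2=x_1$, and
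$$
D_j-S_j=jn-F+m,\qquad x_j=D_{j+1}-2D_j+D_{j-1}. \tag{3}
$$
For $2\le j\le d$ the transitions have the following increments.

| transition | rate | $n$ | $m$ | $D_j$ |
|---|---|---|---|---|
| admission | $\xi N\mathbf 1_{\{m\ge r\}}$ | $+1$ | $-d$ | $0$ |
| duplication | $\lambda N\mathbf 1_{\{m\ge1,\,D_d\ge1\}}$ | $0$ | $-1$ | $-\mathbf 1_{\{D_j\ge1\}}$ |
| failure in a file with $i\ge2$ copies | $i\mu x_i$ | $0$ | $+1$ | $+\mathbf 1_{\{i\le j\}}$ |
| loss of a file | $\mu x_1$ | $-1$ | $+1$ | $-(j-1)$ |

Let $Q$ be the generator, and $Q^0$ its part made of the transitions that leave $n$ unchanged. Put
$$
\nu=\xi N\mathbf 1_{\{m\ge r\}}+\mu x_1,\qquad \sigma=\frac{\mu}{\lambda N},\qquad b_j=\sigma\sum_{i=2}^jix_i .
$$
Thus $n$ jumps at rate $\nu$, and $D_j$ increases at rate $\lambda Nb_j$. By (3),
$$
j\sigma(D_{j+1}-2D_j)\le b_j\le j\sigma D_{j+1}. \tag{4}
$$

Let $\mathcal A(t)$ and $X_0(t)$ count the admissions and the lost files in $(0,t]$. For a function $g$, the martingale
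$$
M_g(t)=g(X(t))-g(X(0))-\int_0^tQg(X(s))\,ds
$$
has increasing process $\int_0^t\big(Q(g^2)-2gQg\big)\,ds$. Hence, if $g\ge0$ and $Qg\ge-v$ with $v\ge0$, Doob's inequality gives
$$
\mathbb E\sup_{t\le h}M_g(t)^2\le4\,\mathbb E\Big[g(X(h))^2+2\int_0^h(gv)(X(s))\,ds\Big]. \tag{5}
$$

## 3. The free capacity

Consider the Markov process on $\{0,\dots,F\}$ with generator
$$
Gf(m)=\mu(F-m)[f(m+1)-f(m)]+\lambda N\mathbf 1_{\{m\ge1\}}[f(m-1)-f(m)]+\xi N\mathbf 1_{\{m\ge r\}}[f(m-d)-f(m)] .
$$
It describes the free capacity as long as some file needs a copy. Let $\pi$ be its invariant distribution, and set $\alpha_N=\xi N\pi([r,F])$.

**Proposition 3.1.** *Let $z\in(0,q)$ solve $\lambda z+\xi(z+\dots+z^d)=\mu\beta$. Then*
$$
\alpha_N\sim\kappa Nq_N^{\,r},\qquad \kappa=\frac{\lambda(1-q)^2(1-z/q)}{(1-q^d)(1-z)} .
$$

*Proof.* Balancing the flows between $[0,j]$ and its complement gives
$$
\mu(F-j)\pi(j)=\lambda N\pi(j+1)+\xi N\sum_{l=1}^d\pi(j+l)\mathbf 1_{\{j+l\ge r\}} .
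$$
Hence $\pi(j+1)\le q_N\pi(j)$ for all $j$, and $\pi(j+1)\le q_N\frac{\lambda}{\lambda+\xi}\pi(j)$ for $j\ge r$.

Let $(s_i)_{i\ge0}$ be a limit point of $\big(z^{-i}\pi(r+i)/\pi(r)\big)_{i\ge0}$. It satisfies $s_i=\sum_{l=1}^da_ls_{i+l}$, where the $a_l$ are positive and sum to one. By downward induction, any nonnegative solution of this recursion has $s_i\ge(\min a_l)\,s_j$ for $i<j$. Applied to $s-\inf s$, this shows that $s_j\to\inf s$. Each $s_i$ is a convex combination of terms of arbitrarily large index, so $s$ is constant. Thus $\pi(r+i)/\pi(r)\to z^i$, and by dominated convergence
$$
\alpha_N\sim\frac{\xi N\pi(r)}{1-z},\qquad \sum_{j\ge r}\pi(j)q_N^{-j}\sim\frac{\pi(r)q_N^{-r}}{1-z/q}.
$$

The identity $\pi(Gf)=0$ for $f(m)=q_N^{-m}$ reads
$$
\lambda N(1-q_N)\pi(0)=\xi N(1-q_N^d)\sum_{j\ge r}\pi(j)q_N^{-j}+\mu(q_N^{-1}-1)\sum_jj\pi(j)q_N^{-j}.
$$
The last sum is $O(r^2)=o(N)$, and $\pi(0)\ge1-q_N$. Therefore
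$$
\alpha_N\sim\kappa Nq_N^{\,r}\,\pi(0)/(1-q). \tag{6}
$$
In particular $\alpha_N=o(N)$. The same identity for $f(m)=m$ now gives $\pi(0)\to1-q$. ∎

**Lemma 3.2.** *There is a nondecreasing function $u$ with $0\le u(m)\le m$ such that, with $Z=\min(m,D_d)$,*
$$
Q[u(m)]=\alpha_N-\xi N\mathbf 1_{\{m\ge r\}}+I, \tag{7}
$$
$$
Q[u(Z)]\le\alpha_N-\xi N\mathbf 1_{\{m\ge r,\ dn\ge F\}}, \tag{8}
$$
*where $I\ge0$, and $I=0$ when $dn\ge F$. At equilibrium,*
$$
A_N\ge\alpha_N,\qquad \mu\mathbb E[X_1;\,dn\ge F+d]\le\alpha_N,\qquad \mu\mathbb E[X_1;\,dn>F]\le C\alpha_N. \tag{9}
$$

*Proof.* Let $B(t)$ count the jumps of size $-d$ of the process with generator $G$. The function $u(m)=\lim_t(\mathbb E_mB(t)-\mathbb E_0B(t))$ solves $Gu=\alpha_N-\xi N\mathbf 1_{\{m\ge r\}}$.

Couple two versions $(m,B)$ and $(m',B')$ by using the same duplication and admission clocks, and making upward jumps together whenever possible. The set
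$$
\{B'=B,\ 0\le m'-m\le d\}\cup\{B'=B+1,\ 0\le m-m'\le d\}
$$
is invariant. Indeed, a unit jump of only one version reduces the gap, and an admission by only the higher version exchanges the two cases. Hence $0\le u(m+i)-u(m)\le1$ for $0\le i\le d$.

Relation (7) follows with $I=\lambda N(u(m)-u(m-1))\mathbf 1_{\{D_d=0,\,m\ge1\}}$. This vanishes for $dn\ge F$, because $D_d=dn-F+m$.

Failures and losses together have rate $\mu(F-m)\le\mu(F-Z)$, and they raise $Z$ by at most one. Duplications lower $Z$ by one at rate $\lambda N\mathbf 1_{\{Z\ge1\}}$. If $dn\ge F$, then $Z=m$ and an admission lowers $Z$ by $d$, so $Q[u(Z)]\le Gu(Z)$. If $dn<F$, admissions do not raise $Z$, so
$$
Q[u(Z)]\le Gu(Z)+\xi N\mathbf 1_{\{Z\ge r\}}\big(u(Z)-u(Z-d)\big)\le\alpha_N .
$$
This proves (8).

At equilibrium, $\xi N\,\mathbb P(m\ge r,\,n=l)=\mu\mathbb E[X_1;\,n=l+1]$ for all $l$. With (7) and (8), this gives the first two bounds in (9). The rates of $Z$ give $\mathbb P(Z=i)\le q_N\mathbb P(Z=i-1)$, hence $\mathbb P(Z\ge i)\le q_N^i$. Finally,
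$$
\mu\mathbb E[X_1;\,dn>F]=\xi N\,\mathbb P(m\ge r,\ dn>F-d)\le\xi N\,\mathbb P(Z>r-d)\le C\alpha_N .\qquad∎
$$

**Remark 1.** Relation (6) and the bound $A_N\ge\alpha_N$ do not use $r\to\infty$. If $q<1$ and $r$ is bounded, as in [1], they give $A_N\ge cN$, so $L_N$ is bounded. If $q>1$, no reserve $r=o(N)$ helps. In that case the inequalities $dA_N\ge\mu(F-\mathbb Em)-\lambda N$ and $\mathbb Em\le r+FA_N/(\xi N)$ again give $A_N\ge cN$.

We next show that the number of files determines the fluid state. Put $\Lambda=\log^2N$. For $\delta>0$, call a state *$\delta$-good* if
$$
m\le\Lambda\qquad\text{and}\qquad D_j\le(jn-F+\delta N)^++\Lambda\quad(2\le j\le d),
$$
and *bad* otherwise. By (3), $D_j\ge(jn-F)^+$, and every $\delta$-good state satisfies $dn\ge F-\Lambda$ and
$$
|x_j/N-\chi_j(n/N)|\le C\delta,\qquad\text{where }\ \chi_j(y)=(y-|jy-\beta|)^+ \tag{10}
$$
and $C$ does not depend on $\delta$. Write $\chi=(\chi_1,\dots,\chi_d)$. Call a state *balanced* if $m\le r$ and, for some $j$, all files have $j$ or $j+1$ copies.

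**Lemma 3.3.** *Let $X$ start at equilibrium or in a balanced state. For all fixed $\delta,p>0$, the probability that it visits a bad state before time $N^p$ is $O(N^{-p})$.*

*Proof.* Fix an integer $M$ with $\lambda q^M<\min(\mu\delta,\xi)$. Set $w_i=q_N^{(M-i)^+}$ and $\varphi(i)=\sum_{l>i}(1-w_l)\in[0,M]$. Since $q_Nw_{i+1}\le w_i$,
$$
\mu Fw_{i+1}-\lambda Nw_i\mathbf 1_{\{i\ge1\}}\le\lambda Nq_N^M\qquad(i\ge0). \tag{11}
$$

First take $V=D_j-(jn-F+\delta N)^++\varphi(m)$, and suppose $V>M$. Then $D_j>0$, and $S_j>\delta N-m$ by (3). An admission does not raise $V$, because $r-d\ge M$. A duplication changes $V$ by $-w_m$. A failure in a file with $i\ge1$ copies changes it by at most $w_{m+1}-\mathbf 1_{\{i>j\}}$. Therefore
$$
QV\le\mu Fw_{m+1}-\lambda Nw_m\mathbf 1_{\{m\ge1\}}-\mu S_j .
$$
This is at most $\lambda Nq_N^M-\mu(\delta N-M)$ if $m\le M$, and at most $\mu F-\lambda N$ if $m>M$.

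Next take $V=m-r+\varphi(D_d)$, and suppose $V>M$, so that $m>r$. An admission changes $V$ by $-d$ and a duplication by $-w_{D_d}$. A failure changes it by $w_{D_d+1}$, except for the loss of a file when $D_d<M+d$. That transition has rate $\mu x_1\le\mu(M+d)$ and a bounded increment. By (11), $QV\le\lambda Nq_N^M-d\xi N+C$.

In both cases $QV\le-cN$ on $\{V>M\}$, the jumps of $V$ are bounded, and the total jump rate is at most $CN$. For a small fixed $\eta>0$, this gives $Qe^{\eta V}\le-cNe^{\eta V}+CN$.

In a balanced state, $D_j=0$ or $S_j=0$ for each $j$, so $V\le M$. For both kinds of initial condition we obtain $\sup_t\mathbb Ee^{\eta V(X(t))}\le C$. Thus $X(t)$ is bad with probability at most $Ce^{-\eta\Lambda/2}$. Once entered, a state is held for a time $1/N$ with probability at least $c$, and the lemma follows. ∎

## 4. Estimates of the loss rate

For $2\le k\le d$ define
$$
c_k=\mu\,(k-1)!\Big(\frac\mu\lambda\Big)^{k-2},\qquad \rho_k(y)=\min\Big\{\frac{k\mu}{\lambda}\big((k+1)y-\beta\big)^+,\ q\Big\},
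$$
$$
\ell_k(y)=\frac{c_k\,\rho_k(y)}{1-\rho_k(y)},\qquad \theta_k=\ell_k(\beta/k)=\frac{c_kq}{1-q}.
$$
The function $\ell_k$ is Lipschitz and nondecreasing. It vanishes for $y\le\beta/(k+1)$. We will see that a network with $yN$ files, $\beta/(k+1)<y<\beta/k$, loses files at rate about $N^{2-k}\ell_k(y)$.

### 4.1. A lower bound for every policy

A *policy* chooses predictable intensities for admissions (at most $\xi N$) and for duplications (at most $\lambda N$ in total). It must respect the capacity $F$ and the maximum of $d$ copies, and is otherwise arbitrary. In this subsection, $Q$ is the generator formed with the current intensities.

**Proposition 4.1.** *Fix $2\le k\le d$ and an integer $p\ge1$. Put*
$$
b=k\sigma\big((k+1)n-F\big)^+,\qquad \Psi(n)=\sum_{i=1}^pb^i+(kn-F-p)^+ .
$$
*There is a function $H^-$ with $0\le H^-\le C$ such that, for every policy and in every state,*
$$
\mu x_1+QH^-\ge(1-C/N)\,c_kN^{2-k}\,\Psi(n). \tag{12}
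$$

*Proof.* A duplication lowers $D_j$ by at most one, and $(j-1)x_1\le D_j$. So for $i\ge1$,
$$
\frac{Q(D_j-i+1)^+}{\lambda N}\ge b_j\mathbf 1_{\{D_j\ge i-1\}}-\mathbf 1_{\{D_j\ge i\}}-\sigma D_j . \tag{13}
$$
Taking $i=1$ and using (4) gives
$$
QD_j/(\lambda N)\ge j\sigma D_{j+1}-(1+C/N)D_j .
$$

Let $\omega_i=1+b+\dots+b^{p-i}$ and $g=\sum_{i=1}^p\omega_i\,(D_k-i+1)^+$. The $\omega_i$ are bounded. They change only when $n$ jumps, and then by $O(1/N)$. By (3) and (4), $b_k\ge b-2k\sigma D_k$. Since $b\omega_{i+1}-\omega_i=-1$, with $\omega_{p+1}=0$, summing (13) yields
$$
\frac{Qg}{\lambda N}\ge\sum_{i=1}^pb^i-\min(D_k,p)-\frac CND_k\ge\Psi(n)-\Big(1+\frac CN\Big)D_k .
$$

Using the same $C$ in the last two displays, set $\gamma_j=(j-1)!\,\sigma^{j-2}(1+C/N)^{1-j}$ and
$$
H^-=\sigma\Big(\sum_{j=2}^{k-1}\gamma_jD_j+\gamma_kg\Big).
$$
This function is bounded, because $D_j\le dF$. The sum of the inequalities telescopes to $QH^-\ge\mu\gamma_k\Psi(n)-\mu x_1$. ∎

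For each $\varepsilon>0$ we may choose $p$ so that, for large $N$ and all $n$,
$$
(1-C/N)\,c_k\Psi(n)\ge\ell_k(n/N)-\varepsilon. \tag{14}
$$

**Theorem 4.2.** *For each $N$, take any policy and any initial state. Let*
$$
\bar n_N=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb En(s)\,ds,\qquad \bar A_N=\liminf_{t\to\infty}\frac{\mathbb EX_0(t)}{t}.
$$
*If $\liminf\bar n_N/N\ge y$, then $\liminf N^{k-2}\bar A_N\ge\ell_k(y)$ for every $2\le k\le d$.*

*Proof.* Integrate (12) over $[0,t]$ and take expectations. The function $\Psi$ is convex and nondecreasing, so Jensen's inequality and (14) give the result. ∎

### 4.2. An upper bound

We return to the reservation policy.

**Proposition 4.3.** *Fix $2\le k\le d$ and $\varepsilon>0$. If $k<d$, let $\mathcal R=\{kn\le F-\varepsilon N\}$. If $k=d$, let $\mathcal R$ be either $\{dn\le F\}$ or $\{dn<F+d\}$. There are $\delta>0$ and a function $H^+$ with $0\le H^+\le1$ such that*
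$$
\mathbf 1_{\mathcal R}\,\mu x_1+QH^+\le\mathbf 1_{\mathcal R}N^{2-k}\big(\ell_k(n/N)+c_k(kn-F)^++\varepsilon\big)+N^{-1/2}\nu+CN\mathbf 1_{\{\mathrm{bad}\}} . \tag{15}
$$

*Proof.* Take $\delta<\min(\varepsilon,\beta/d)$, and consider a $\delta$-good state in $\mathcal R$. There $D_k\le\Lambda+d$, and $F-jn\ge\delta N$ for all $j\le\min(k,d-1)$. For such $j\ge2$, put $W_j=(D_j-m)^+$ and
$$
f_j=\binom{D_j+1}{2}+\frac{\lambda}{\mu\delta}\binom{W_j+1}{2}.
$$
Under $Q^0$, the variable $W_j$ never increases. When it is positive, it decreases at rate $\mu\sum_{i>j}ix_i\ge\mu S_j$, and $S_j=W_j+F-jn\ge\delta N$. Hence
$$
\frac{Q^0f_j}{\lambda N}\le b_j(D_j+1)-D_j\mathbf 1_{\{m\ge1\}}-W_j\le b_j-(1-b_j)D_j . \tag{16}
$$
For $j<k$, (4) gives $b_j\le\eta:=C\Lambda/N$, and so
$$
Q^0f_j/(\lambda N)\le j\sigma D_{j+1}-(1-\eta)D_j .
$$

Now consider $j=k$. If $k<d$, then (4) and goodness give $b_k\le\bar\rho:=\rho_k(n/N)+2k\mu\delta/\lambda$, which is bounded away from $1$ for small $\delta$. If $k=d$, put $f_d=\binom{Z+1}2$ and $\bar\rho=q_N$. Then $Q^0f_d/(\lambda N)\le q_N-(1-q_N)Z$, and $Z=D_d-(dn-F)^+$. In both cases $\bar\rho$ depends on the state only through $n$, and
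$$
\frac1{\lambda N}Q^0\Big(\frac{f_k}{1-\bar\rho}\Big)\le\frac{\bar\rho}{1-\bar\rho}+(kn-F)^+-(1-\eta)D_k .
$$

Set $\gamma_j=(j-1)!\,\sigma^{j-2}(1-\eta)^{1-j}$ and
$$
H=\sigma\Big(\sum_{j=2}^{k-1}\gamma_jf_j+\frac{\gamma_kf_k}{1-\bar\rho}\Big).
$$
By telescoping,
$$
\mu x_1+Q^0H\le\mu\gamma_k\Big(\frac{\bar\rho}{1-\bar\rho}+(kn-F)^+\Big).
$$
Here $\mu\gamma_k\sim c_kN^{2-k}$. For small $\delta$, the right side is at most the first term on the right of (15). When $k=d$, this uses $dn\ge F-\Lambda$.

Finally let $H^+=\mathbf 1_{\mathcal R}\min(H,N^{-1/2})$. At good states of $\mathcal R$ we have $H\le C\Lambda^2/N$, so $H^+=H$ and $Q^0H^+\le Q^0H$. Outside $\mathcal R$, $Q^0H^+=0$. The jumps of $n$ contribute at most $N^{-1/2}\nu$. At bad states the left side of (15) is at most $CN$. ∎

### 4.3. The loss rate at equilibrium

**Proposition 4.4.** *At equilibrium,*
$$
(1-o(1))\max(\alpha_N,\theta_dN^{2-d})\le A_N\le(1+o(1))\min\big(\alpha_N+CN^{2-d},\ C\alpha_N+\theta_dN^{2-d}\big). \tag{17}
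$$
*If $d$ divides $F_N$, then $A_N\le(1+o(1))(\alpha_N+\theta_dN^{2-d})$. Moreover, for $2\le k\le d$,*
$$
\mathbb E(kn-F)^+\le C\big(1+N^{k-2}\alpha_N\big). \tag{18}
$$
*In particular, if $N^{d-3}\alpha_N\to0$, then $X/N\to\chi(\beta/d)=(0,\dots,0,\beta/d)$ in probability.*

*Proof.* By Lemma 3.3, $\liminf\mathbb En/N\ge\beta/d$. The lower bound in (17) follows from Theorem 4.2 and (9).

Take expectations in (15) with $k=d$. Since $\mathbb E\nu=2A_N$,
$$
\mu\mathbb E[X_1;\,dn\le F]\le(\theta_d+o(1))N^{2-d}+o(A_N),
$$
$$
\mu\mathbb E[X_1;\,dn<F+d]\le CN^{2-d}+o(A_N).
$$
Adding the corresponding bounds from (9) gives the upper bound in (17). If $d$ divides $F$, the events $\{dn>F\}$ and $\{dn\ge F+d\}$ coincide, which gives the refinement.

Taking expectations in (12) yields $\mathbb E(kn-F)^+\le p+CN^{k-2}A_N$, and (18) follows. The last assertion follows from (18), Lemma 3.3 and (10). ∎

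## 5. Fluid equations and Skorokhod problem

In this section $2\le k<d$, and
$$
N^{k-3}\alpha_N\to0,\qquad N^{k-2}\alpha_N\to\theta\in(0,\infty]. \tag{19}
$$
We use the convention $1/\infty=0$.

**Definition 5.1.** A pair $(y,R)$ of continuous functions solves the Skorokhod problem with initial value $y(0)\in[\beta/d,\beta/k]$ if
$$
y(t)=y(0)+\int_0^t\Big(1-\frac{\ell_k(y(s))}{\theta}\Big)ds-R(t)\le\frac\beta k ,
$$
where $R$ is nondecreasing, $R(0)=0$, and $R$ increases only when $y=\beta/k$.

The drift is Lipschitz, so the solution is unique. It follows the differential equation, except that it stays at $\beta/k$ if the drift there is nonnegative. It remains in $[\beta/d,\beta/k]$ and converges, uniformly in $y(0)$, to
$$
y_k^*(\theta)=\min\Big\{\frac\beta k,\ \frac1{k+1}\Big(\beta+\frac{\lambda}{k\mu\,(1+c_k/\theta)}\Big)\Big\}. \tag{20}
$$
Note that $y_k^*(\theta)=\beta/k$ exactly when $\theta\ge\theta_k$, and that $\ell_k(y_k^*(\theta))=\theta$ when $\theta\le\theta_k$.

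**Theorem 5.2.** *Assume (19). Let $X$ start at equilibrium, or in a balanced state with $\limsup n(0)/N\le\beta/k$. Let $y_N$ solve the Skorokhod problem started from the point of $[\beta/d,\beta/k]$ closest to $n(0)/N$. Then, for every $T>0$,*
$$
\sup_{t\le T}\Big\|\frac1NX\Big(\frac{Nt}{\alpha_N}\Big)-\chi(y_N(t))\Big\|\longrightarrow0\qquad\text{in probability.}
$$

*Proof.* Put $h=TN/\alpha_N$ and $Y(t)=n(Nt/\alpha_N)/N$, and write $y=y_N$. By Lemma 3.3 and (10), it suffices to compare $Y$ with $y$. We have $Y(0)-y(0)\to0$ in probability; at equilibrium this follows from (18) and Lemma 3.3.

Fix $0<\varepsilon<\beta/d$, choose $p$ as in (14), and put $\varepsilon'=\varepsilon(1+1/\theta)$.

*Step 1: the number of jumps.* Let $B=\mathbb E\int_0^h\nu\,ds$. We claim that $B=O(N)$.

By (8), the mean number of admissions from states with $dn\ge F$ is at most $\alpha_Nh+F$. Upcrossings and downcrossings of a given level of $n$ alternate. Hence the mean number of losses from states with $dn\ge F+d$ is at most $\alpha_Nh+2F$.

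All other losses occur in the set $\mathcal R$ of Proposition 4.3. By (15) and Lemma 3.3, their mean number is at most $C+CN^{2-k}h+N^{-1/2}B$. Now $N^{2-k}h=O(N)$ and $\mathcal A(h)\le X_0(h)+F$. Thus $B\le CN+2N^{-1/2}B$, which proves the claim.

*Step 2: the martingales.* The compensated versions of $\mathcal A$ and $X_0$ have second moments at most $B$ at time $h$. By (7), (12) and (15), the bound (5) applies

- to $u(m)$ and to $H^-$, with $v=\nu$;
- to $1-H^+$, with $v=CN^{2-k}+\nu+CN\mathbf 1_{\{\mathrm{bad}\}}$.

Since $u(m)\le\Lambda$ at good states, all these martingales have second moments $O(N\Lambda^2)$, uniformly on $[0,h]$.

*Step 3: the evolution of $Y$.* Let $J(s,t)$ and $K(s,t)$ be $1/N$ times the integrals of $I$ and of $\mu X_1$ over $[Ns/\alpha_N,Nt/\alpha_N]$. Below, $o(1)$ means convergence to zero in probability, uniformly in $0\le s\le t\le T$. By (7), (12) and Step 2,
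$$
Y(t)-Y(s)=t-s+J(s,t)-K(s,t)+o(1), \tag{21}
$$
$$
K(s,t)\ge\int_s^t\psi_N(Y(v))\,dv-o(1), \tag{22}
$$
where $\psi_N(a)=(1-C/N)\,c_kN^{2-k}\Psi(Na)/\alpha_N$.

By (14), $\psi_N\ge\ell_k/\theta-\varepsilon'$. By the last term of $\Psi$ and the first condition in (19), $\psi_N\ge1$ on $[\beta/k+\varepsilon,\infty)$. Similarly, (15) gives
$$
K(s,t)\le\int_s^t\Big(\frac{\ell_k(Y(v))}\theta+\varepsilon'\Big)dv+o(1)\qquad\text{if }Y\le\beta/k-\varepsilon\text{ on }(s,t). \tag{23}
$$

*Step 4: comparison.* Consider an interval on which $Y>y+\varepsilon$. There $dn\ge F$, so $J=0$. At almost every time of this interval,
$$
\psi_N(Y)\ge1-\dot y-\varepsilon' .
$$
When $y<\beta/k$, this follows from the monotonicity of $\ell_k$. When $y=\beta/k$, it follows from $\psi_N(Y)\ge1$ and $\dot y=0$. By (21) and (22), $Y-y$ grows by at most $\varepsilon'T+o(1)$ over the interval.

On an interval where $Y<y-\varepsilon$, the bound (23) applies. Also $J\ge0$ and $\dot y\le1-\ell_k(Y)/\theta$. So $y-Y$ grows by at most $\varepsilon'T+o(1)$.

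The jumps of $Y$ have size $1/N$. Hence $\sup_{t\le T}|Y-y|\le\varepsilon+\varepsilon'T+o(1)$, and $\varepsilon$ is arbitrary. ∎

**Remark 2.** Start from $\lfloor F/d\rfloor$ files with $d$ copies each, and take $\theta=\infty$. Then $y(t)=\min(\beta/d+t,\beta/k)$. The network passes successively through the fluid states in which all files have $d,d-1,\dots,k$ copies, and stops at $k$.

## 6. The under-reserved regime

The standing hypothesis of this section is $N^{d-2}\alpha_N\to\infty$. We also use formula (20) for $k=d$ and $\theta=\infty$, where it gives $\beta/d$.

**Theorem 6.1.** *At equilibrium, $A_N\sim\kappa Nq_N^{r_N}$. Suppose in addition that (19) holds for some $2\le k\le d$, and put $y^*=y^*_k(\theta)$. Then*
$$
\frac XN\to\chi(y^*)\ \text{ in probability},\qquad L_N\sim\frac{y^*}{\kappa}\,q_N^{-r_N}.
$$
*The limit takes one of two forms.*

1. *If $\theta\ge\theta_k$, then $X_k/N\to\beta/k$, and the other coordinates of $X/N$ tend to $0$.*
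2. *If $\theta<\theta_k$, then*
$$
\frac{X_k}N\to\frac{\lambda}{k\mu}\,\frac{\theta}{\theta+c_k},\qquad \frac{X_{k+1}}N\to\frac1{k+1}\Big(\beta-\frac\lambda\mu\,\frac\theta{\theta+c_k}\Big),
$$
*and the other coordinates of $X/N$ tend to $0$.*

*Proof.* The first assertion follows from (17) and Proposition 3.1. For $k=d$, the convergence of $X/N$ is part of Proposition 4.4.

For $k<d$, apply Theorem 5.2 to the stationary process. The variable $X(NT/\alpha_N)$ has the invariant distribution, while $y_N(T)\to y^*$ as $T\to\infty$, uniformly in the initial value. Letting $N\to\infty$ and then $T\to\infty$ gives $X/N\to\chi(y^*)$. The formula for $L_N$ follows from (2). ∎

**Remark 3.** Every subsequence has a further subsequence along which (19) holds for some $k$, so the theorem describes all limit points in this regime.

For $\theta\le\theta_k$ we have $N^{k-2}A_N\to\ell_k(y^*)$, so equality holds in Theorem 4.2. In that range the reservation policy, whose admission rule looks only at the free capacity, has the smallest asymptotic loss rate among all policies holding as many files. Decreasing the reserve so that $\theta$ exceeds $\theta_k$, with (19) still in force, shortens the lifetime and gains only $o(N)$ files.

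## 7. The over-reserved and critical regimes

Here $N^{d-2}\alpha_N$ is assumed to be bounded.

**Theorem 7.1.** *At equilibrium, $X/N\to(0,\dots,0,\beta/d)$ in probability, and $L_N$ is of exact order $N^{d-1}$.*

1. *If $N^{d-2}\alpha_N\to0$, then*
$$
A_N\sim\theta_dN^{2-d},\qquad L_N\sim\frac{(\lambda-\mu\beta)\lambda^{d-2}}{d!\,\mu^d}\,N^{d-1},
$$
*and the bound of Theorem 4.2 is attained with $k=d$ and $y=\beta/d$.*
2. *If $N^{d-2}\alpha_N\to\theta\in(0,\infty)$ and $d$ divides $F_N$, every limit point of $N^{d-2}A_N$ lies in $[\max(\theta,\theta_d),\ \theta+\theta_d]$.*

*Proof.* Combine Proposition 4.4 with (2). ∎

We do not identify the limit in the second case. For the two-copy network of [1], the reserve needed for a lifetime of order $N$ is $\log N/\log(1/q_N)-O(1)$, and no larger reserve satisfying (1) improves this order.

**Corollary 7.2.** *Suppose that $r_N\log(1/q)/\log N\to\gamma\in[0,\infty)$. Then*
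$$
L_N=N^{\min(\gamma,\,d-1)+o(1)} .
$$
*If $\gamma\notin\{1,\dots,d-2\}$ and $k=\min(\lfloor\gamma\rfloor+2,d)$, then at equilibrium $X_k/N\to\beta/k$ and $X_j/N\to0$ for $j\ne k$, in probability.*

*Proof.* We have $\alpha_N=N^{1-\gamma+o(1)}$ and $\alpha_N=o(N)$. Since $\mathbb En$ is of order $N$, the first claim follows from (2) and (17). If $k<d$, then (19) holds with $\theta=\infty$, and Theorem 6.1 applies. If $k=d$, then $N^{d-3}\alpha_N\to0$, and Proposition 4.4 applies. ∎

## 8. Distribution of the lifetime

A large mean lifetime could be due to a few long-lived files. We show that this does not happen. The last step of the proof uses the fact that the exponential law is the fixed point of the stationary excess transformation; see Peköz and Röllin [11] for quantitative versions.

**Theorem 8.1.** *In the under-reserved and in the over-reserved regime,*
$$
\sup_{t\ge0}\big|\mathbb P(\zeta_N>tL_N)-e^{-t}\big|\longrightarrow0 .
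$$

*Proof.* We work at equilibrium and write $A=A_N$, $L=L_N$. By passing to subsequences, we may assume that $n/N$ converges in probability to a positive constant (Theorems 6.1 and 7.1). Let $h=\max(\sqrt{N/A},\sqrt N/A)$. Since $cN^{2-d}\le A=o(N)$, the horizon $h$ is polynomially bounded, $h\to\infty$, and $\sqrt N\le Ah=o(N)$.

*Step 1: $\mathcal A(h)/(Ah)\to1$ in $L^1$.* In the under-reserved regime, (7) and (5) show that $\mathcal A(h)$ is at least $\alpha_Nh$ minus an error of $L^1$ norm $O(\Lambda\sqrt{Ah})$. Since $\mathbb E\mathcal A(h)=Ah\sim\alpha_Nh$, the claim follows.

In the over-reserved regime, use (12) and (14) with $k=d$, together with Lemma 3.3 and (5). They show that $X_0(h)\ge(\theta_d-2\varepsilon)N^{2-d}h$, up to an error of $L^1$ norm $O(\sqrt{Ah})$. As $\mathbb EX_0(h)\sim\theta_dN^{2-d}h$, we get $X_0(h)/(Ah)\to1$ in $L^1$. Finally, by (18) and Lemma 3.3,
$$
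\mathbb E|\mathcal A(h)-X_0(h)|=\mathbb E|n(h)-n(0)|=O(\Lambda).
$$

*Step 2: comparison of two files.* Suppose that a file is admitted at time $s$, and consider any other file present at that time. Let $t_*$ and $t_{**}$ be the times at which the new and the old file are lost. Let $\tau\ge s$ be the first time at which both are present with the same number of copies, with $\tau=\infty$ if there is no such time.

Before $\min(\tau,t_{**})$, the new file has strictly more copies than the old one. It is therefore not duplicated, and one of its original copies is still present. Hence
$$
\mathbb P\big(\min(\tau,t_{**})>s+h\mid\mathcal F_s\big)\le de^{-\mu h},
$$
where $(\mathcal F_s)$ is the filtration of the process with labelled files. After time $\tau$ the two files are exchangeable. The conditional laws of $t_*$ and $t_{**}$ thus differ in total variation by at most
$$
de^{-\mu h}+\mathbb P(t_{**}\le s+h\mid\mathcal F_s).
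$$

Let $\Phi(s,t)$ be the fraction of the files present at time $s$ that are still present at time $s+t$, with $\Phi=1$ if the network is empty. Average the last bound over the files present at time $s$, and sum over the admissions in $(0,h]$. This gives
$$
\Big|\mathbb P(\zeta_N>t)-\frac1{Ah}\,\mathbb E\int_0^h\Phi(s,t)\,d\mathcal A(s)\Big|\le de^{-\mu h}+\frac1{Ah}\,\mathbb E\int_0^h\big(1-\Phi(s,h)\big)\,d\mathcal A(s). \tag{24}
$$

*Step 3: conclusion.* The mean number of admissions and losses in $(0,2h]\cup(t,t+h]$ is at most $6Ah=o(N)$. Therefore
$$
\sup_{s\le h}\big(|\Phi(s,t)-\Phi(0,t)|+1-\Phi(s,h)\big)\to0
$$
in probability, uniformly in $t$. By Step 1 and (24), $\mathbb P(\zeta_N>t)-\mathbb E\Phi(0,t)\to0$ uniformly in $t$.

Campbell's formula gives
$$
\mathbb E[n(0)\Phi(0,t)]=A\int_t^\infty\mathbb P(\zeta_N>s)\,ds .
$$
Since $n(0)/(AL)\to1$ in $L^1$, the function $U(t)=L^{-1}\int_t^\infty\mathbb P(\zeta_N>s)\,ds$ satisfies $U(0)=1$ and
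$$
|LU'(t)+U(t)|\le\eta_N\quad\text{for all }t\ge0,\qquad\text{with }\eta_N\to0 .
$$
Integrating, $|U(t)-e^{-t/L}|\le\eta_N$. Hence $|\mathbb P(\zeta_N>t)-e^{-t/L}|\le2\eta_N$. ∎
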